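# A Short Proof of the Oracle Property for Gaussian Mixture Regression with Concave Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan and Yin (2024) study a regression model in which subject-specific means and precisions are fused by concave penalties. Their main statistical result is that the oracle estimator is consistent and, with probability tending to one, locally minimizes the penalized objective. We give an elementary proof based on one orthogonal projection in each precision group. It requires an eigenvalue condition, precisions bounded away from zero and infinity, sufficiently large groups, and independent errors with bounded fourth moments. Local minimality also requires tuning parameters that dominate the estimation error, and sufficiently separated groups. For balanced groups, we improve the published rate. The published separation condition suffices for every admissible penalty constant other than the least one. For the least constant, we show that the published statement is false and give a sufficient margin.

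**Key words and phrases:** Heteroscedasticity, local minimizer, oracle estimator, pairwise fusion, profile likelihood.

## 1. Introduction

Mixture regression describes populations made up of unobserved subgroups. When the number of subgroups is unknown, one can give each subject its own parameters and let a penalty merge them. The usual justification is an oracle property: the estimator that knows the subgroups is accurate, and it is also a local minimizer of the penalized criterion.

Ke, Fan and Wu (2015) prove such a property for homogeneity among regression coefficients, and Ma and Huang (2017) do so for subject-specific intercepts. In both cases, the oracle is an explicit least squares estimator. Fan and Yin (2024), hereafter FY, fuse precisions as well as means, allowing two different partitions whose numbers of groups may diverge. Their Theorems 2 and 3 give the two parts of the oracle property, and their Theorem 4 covers the homogeneous case.

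Unknown precisions create the main difficulty. The oracle estimator has no closed form in general, and its mean and precision parts depend on each other. Even with one mean and two precisions, which is the Behrens–Fisher problem, the likelihood can have several local maxima (Drton (2008)). An expansion near the truth therefore does not, by itself, control the global maximizer.

We avoid this difficulty by comparing every candidate fit with separate least squares fits in the precision groups. The negative profile log-likelihood is then, up to a constant, a sum of nonnegative terms. An elementary bound on $\log(1+t)$ confines all of its global minimizers to one ball. This step gives existence, both estimation rates, and the residual bound needed for local minimality. The two main proofs use three moment bounds and Markov's inequality. They need no exponential inequality, uniform law of large numbers, Hessian, or preliminary consistency argument.

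Two ingredients are borrowed. The logarithmic form of the profile likelihood is familiar from the Behrens–Fisher problem (Buot, Hoşten and Richards (2007, equation (3.2))). The comparison of a parameter with its groupwise average follows Ke, Fan and Wu (2015) and Ma and Huang (2017); see Yoshida, Momoki and Kawano (2026) for a recent likelihood version. Our contribution is the global bound in growing dimension, together with the observation that it already suffices for the averaging step. We do not invoke any result from these papers.

Section 2 describes the model. Section 3 states the results and recovers those of FY, with one necessary correction. Section 4 discusses their scope. Complete proofs follow in the Supplementary Material.

## 2. Mixture Regression with Pairwise Fusion

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. The notation $u_n\gg v_n$ means $u_n/v_n\to+\infty$. Consider
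$$
y_i=x_i^\top\beta^0+\theta^0_{i1}+(\theta^0_{i2})^{-1/2}\xi_i,\qquad i=1,\dots,n,
$$
where $x_i\in\mathbb R^p$. The errors $\xi_i$ are independent, with $E\xi_i=0$, $E\xi_i^2=1$, and $E\xi_i^4\le\kappa$ for a constant $\kappa$. In FY, they are standard normal.

For $\Theta=(\theta_{im})\in\mathbb R^{n\times2}$ with all $\theta_{i2}>0$, the Gaussian log-likelihood is, up to a constant,
$$
L(\beta,\Theta)=\frac12\sum_{i=1}^n\left\{\log\theta_{i2}-\theta_{i2}(y_i-x_i^\top\beta-\theta_{i1})^2\right\}.
$$
The penalized objective is
$$
Q(\beta,\Theta)=-L(\beta,\Theta)+J(\Theta),\qquad
J(\Theta)=\sum_{m=1}^2\sum_{i<j}\rho_m(|\theta_{im}-\theta_{jm}|),
$$
where $\rho_m$ has tuning parameter $\lambda_m>0$ and $\rho_m(0)=0$. The main examples are the hard penalty, with $\rho_m'(t)=(\lambda_m-t)_+$, and the SCAD penalty, with $\rho_m'(t)=\min\{\lambda_m,(\gamma\lambda_m-t)_+/(\gamma-1)\}$ for a fixed $\gamma>2$.

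## 3. Asymptotic Properties

### 3.1. Heterogeneous model

The distinct true means $\mu^0_1,\dots,\mu^0_{K_1}$ divide the subjects into groups $\mathcal G^{(1)}_k$. The distinct true precisions $\tau^0_1,\dots,\tau^0_{K_2}$ divide them into groups $\mathcal G^{(2)}_k$. The numbers $p$, $K_1$, and $K_2$ may grow with $n$. Let $U=(X,Z)$, where $X$ has rows $x_i^\top$ and $Z$ is the $n\times K_1$ indicator matrix of the mean groups. The design and groups are nonrandom unless stated otherwise.

An *oracle estimator* $(\widehat\beta,\widehat\Theta)$ is a global maximizer of $L$ subject to column $m$ of $\Theta$ being constant on each $\mathcal G^{(m)}_k$, for $m=1,2$. Its group values are denoted by $\widehat\mu$ and $\widehat\tau$. We assume neither existence nor uniqueness, and all bounds hold simultaneously for all oracle estimators. We use the following conditions, whose constants do not depend on $n$.

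**(A1)** The smallest eigenvalue of $U^\top U$ is at least $c_1\min_k|\mathcal G_k^{(1)}|$, where $c_1>0$.

**(A2)** $0<\tau_{\min}\le\tau_k^0\le\tau_{\max}<\infty$ for all $k$.

**(A3)** Every group in either partition has at least $N=N_n>0$ members, and
$$
\delta_n:=\sqrt{K_2(p+K_1)/N}\to0.
$$

**(A4)** For $m=1,2$, $\liminf_{t\downarrow0}\rho_m(t)/t\ge\lambda_m$, and $\rho_m$ is constant on $[a\lambda_m,\infty)$, where $a>0$.

These compare with Conditions (C1)–(C4) of FY as follows. Condition (C1) is (A1) together with bounded covariates, and (C2) is (A2). Condition (C4) requires a nondecreasing concave penalty with limiting slope $\lambda_m$ at zero that is constant from $a\lambda_m$ onward, so it implies (A4).

Condition (C3) concerns the probabilities $\pi_{kk'}$ of the cells $\mathcal G_k^{(1)}\cap\mathcal G_{k'}^{(2)}$. It is printed as $\min\pi_{kk'}=O(\max\pi_{kk'})$, which always holds. FY explain it as a balance condition, and we read it accordingly:
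$$
\min\pi_{kk'}\ge c\max\pi_{kk'}\quad\text{for a constant }c>0. \tag{3.1}
$$
Some restriction is necessary, because a precision group with one member makes the oracle likelihood unbounded.

**Theorem 1.** *Under (A1)–(A3), an oracle estimator exists with probability tending to one, and*
$$
\|\widehat\beta-\beta^0\|+\|\widehat\mu-\mu^0\|+\|\widehat\tau-\tau^0\|_\infty=O_p(\delta_n).
$$

Let $b_n$ be the smallest gap between two distinct true means or two distinct true precisions, with $b_n=\infty$ if there is no such pair. Call an oracle estimator *separated* if $|\widehat\mu_k-\widehat\mu_l|>a\lambda_1$ and $|\widehat\tau_k-\widehat\tau_l|>a\lambda_2$ whenever $k\ne l$.

**Theorem 2.** *Assume (A1)–(A4) and $\min(\lambda_1,\lambda_2)\gg\delta_n$.*

1. *With probability tending to one, every separated oracle estimator is a local minimizer of $Q$.*
2. *If also $b_n-a\max(\lambda_1,\lambda_2)\gg\delta_n$, then, with probability tending to one, every oracle estimator is a local minimizer of $Q$.*

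To recover the results of FY, put $K=\max(K_1,K_2)$. Their rate is
$$
\psi_n=K\sqrt{\frac{\log n}{n}}\left(K_2\sqrt{p+K_1}+\sqrt{K_2}\right),
$$
and their growth condition is equivalent to $\psi_n\to0$. In the next statement, the $\pi_{kk'}$ may be the actual cell proportions or the probabilities of independently drawn labels. In the latter case, the error assumptions hold conditionally on the labels and covariates.

**Corollary 1** (FY, Theorems 2 and 3). *Assume (A1), (A2), (3.1), and $\psi_n\to0$.*

1. *An oracle estimator exists with probability tending to one, and*
$$
\|(\widehat\beta,\widehat\Theta)-(\beta^0,\Theta^0)\|_\infty
=O_p\left(\frac{\psi_n}{\sqrt{KK_2\log n}}\right)=o_p(\psi_n).
$$
2. *Assume also (A4) and $\min(\lambda_1,\lambda_2)\gg\psi_n$. With probability tending to one, every oracle estimator is a local minimizer of $Q$, provided that either*

   *(i) $b_n\ge a\max(\lambda_1,\lambda_2)$, and (A4) also holds with some constant $a'<a$; or*

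   *(ii) $b_n\ge a\max(\lambda_1,\lambda_2)+\psi_n$.*

The inequality in (i) is the separation condition of FY. Their Condition (C4) asks only for some constant $a$, and remains true when $a$ is increased. Case (i) thus covers every admissible constant except the least one, which is $a_*=1$ for the hard penalty and $a_*=\gamma$ for SCAD. We do not prove the published statement at that endpoint, because it is false there.

**Proposition 1.** *Take the hard or SCAD penalty with $\lambda_1=\lambda_2=1$, and fix $z\ge0$. There is a sequence of Gaussian models satisfying all hypotheses of FY's Theorem 3 with $a=a_*$ and $b_n=a_*+2z/\sqrt n$, along which*
$$
P(\text{the oracle estimator is a local minimizer of }Q)\to\Phi(z)<1,
$$
*where $\Phi$ is the standard normal distribution function.*

**Remark 1.** In this example, $\delta_n$ has order $n^{-1/2}$. Hence, the margin in Theorem 2(2) cannot be replaced by any fixed multiple of $\delta_n$. Margins are familiar in sparse estimation. For example, Fan, Xue and Zou (2014) assume signals larger than $(a+1)\lambda$, and also work with the score and the fitted signals at the oracle estimator.

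### 3.2. Homogeneous model

When $K_1=K_2=1$, we may take $N=n$, and separation is vacuous. Theorems 1 and 2(1) then read as follows.

**Corollary 2** (FY, Theorem 4). *Let $K_1=K_2=1$, with a true precision that is fixed or, more generally, satisfies (A2). Assume (A1) and $p=o(n)$. An oracle estimator exists with probability tending to one, and its error is $O_p(\sqrt{(p+1)/n})$. If (A4) holds and $\min(\lambda_1,\lambda_2)\gg\sqrt{(p+1)/n}$, it is a local minimizer of $Q$ with probability tending to one.*

This removes the logarithms from the growth condition, the rate, and the tuning condition of FY.

## 4. Discussion

A single projection bound controls the oracle estimator globally and supplies the score bound needed for fusion. The argument does not use normality or bounded covariates. It also allows empty cells, because (A3) concerns the two partitions separately.

As in FY, the conclusion about $Q$ is local. With a bounded penalty, $Q$ has no global minimum: fit every observation exactly and let a common precision tend to infinity. The neighborhood in Theorem 2 may depend on the sample. We do not address the convergence of the ADMM algorithm, which is the separate subject of FY's Theorem 1. Finally, we know of no proof of their oracle property other than the one in their online supplement. That supplement was not available to us, so our comparisons rest on the main text of their article.

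## Supplementary Material

### S1. Proof of Theorem 1

Let $\alpha=(\beta^\top,\mu^\top)^\top$, and change variables to
$$
v=\operatorname{diag}(\theta^0_{12},\dots,\theta^0_{n2})^{1/2}\,U(\alpha-\alpha^0).
$$
Then $v$ ranges over a nonrandom subspace $\mathcal V\subset\mathbb R^n$. By (A1)–(A3),
$$
\|v\|^2\ge c_1\tau_{\min}N\|\alpha-\alpha^0\|^2, \tag{S1}
$$
so $v$ determines $\alpha$. Write $u_{(k)}$ for the restriction of $u\in\mathbb R^n$ to $\mathcal G_k^{(2)}$, and let $n_k=|\mathcal G_k^{(2)}|$. Under the oracle constraint,
$$
-2L=\sum_{k=1}^{K_2}\left\{\frac{\tau_k}{\tau_k^0}\|\xi_{(k)}-v_{(k)}\|^2-n_k\log\tau_k\right\}. \tag{S2}
$$

*Step 1: projection.* Define $w\in\mathbb R^n$ by letting $w_{(k)}$ be the orthogonal projection of $\xi_{(k)}$ onto $\{v_{(k)}:v\in\mathcal V\}$. Put $s_k=\|\xi_{(k)}-w_{(k)}\|^2/n_k$. For every $v\in\mathcal V$, Pythagoras' theorem gives
$$
\|\xi_{(k)}-v_{(k)}\|^2=n_ks_k+\|w_{(k)}-v_{(k)}\|^2. \tag{S3}
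$$
Each projection has rank at most $p+K_1$, and $\operatorname{Var}(\xi_i^2)\le\kappa$. Therefore,
$$
E\|w\|^2\le K_2(p+K_1)=N\delta_n^2,\qquad
E\sum_k\left(\frac{\|\xi_{(k)}\|^2}{n_k}-1\right)^2\le\frac{\kappa K_2}{N}\le\kappa\delta_n^2.
$$
Markov's inequality and (S3) at $v=0$ yield
$$
\|w\|^2/N=O_p(\delta_n^2),\qquad \max_k|s_k-1|=O_p(\delta_n). \tag{S4}
$$
We may thus work on the event
$$
\mathcal E=\{4\|w\|^2<N\ \text{ and }\ 1/2\le s_k\le2\text{ for all }k\},
$$
whose probability tends to one.

*Step 2: profiling.* For fixed $v$, the unique minimizer of (S2) in $\tau$ is given by
$$
\tau_k^0/\tau_k=s_k+\|w_{(k)}-v_{(k)}\|^2/n_k. \tag{S5}
$$
Up to a term not involving $v$, the minimum value is
$$
F(v)=\sum_k n_k\log\left(1+\frac{\|w_{(k)}-v_{(k)}\|^2}{n_ks_k}\right).
$$
Since $\tfrac12\min(t,1)\le\log(1+t)\le t$ for $t\ge0$, we have
$$
F(v)\ge\frac12\sum_k\min\left(\frac{\|w_{(k)}-v_{(k)}\|^2}{2},N\right)
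\ge\min\left(\frac{\|w-v\|^2}{4},\frac N2\right)
$$
and $F(0)\le2\|w\|^2<N/2$. Hence, $F(v)\le F(0)$ forces $\|w-v\|^2\le8\|w\|^2$. The continuous function $F$ therefore attains its minimum on $\mathcal V$, so an oracle estimator exists. Every minimizer $\widehat v$ satisfies, using (S5),
$$
\|\widehat v\|\le4\|w\|,\qquad 0\le\tau_k^0/\widehat\tau_k-s_k\le8\|w\|^2/N. \tag{S6}
$$
In particular, $\tau_{\min}/4\le\widehat\tau_k\le2\tau_{\max}$. By (S1), (S4), and (S6),
$$
\|\widehat\alpha-\alpha^0\|=O_p(\delta_n),\qquad
\|\widehat\tau-\tau^0\|_\infty\le2\tau_{\max}\max_k|\tau_k^0/\widehat\tau_k-1|=O_p(\delta_n).\qquad\square
$$

### S2. Proof of Theorem 2

Write $i\sim_m j$ if $i$ and $j$ belong to the same group of partition $m$. Let $g_{im}\ge N$ be the size of the group containing $i$ in that partition.

*Step 1: the score.* With $r_i=y_i-x_i^\top\beta-\theta_{i1}$,
$$
\frac{\partial L}{\partial\theta_{i1}}=\theta_{i2}r_i,\qquad
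\frac{\partial L}{\partial\theta_{i2}}=\frac{\theta_{i2}^{-1}-r_i^2}{2}.
$$
At an oracle estimator, $r_i=(\theta_{i2}^0)^{-1/2}(\xi_i-\widehat v_i)$. On $\mathcal E$, we have $|\widehat v_i|\le4\|w\|$ and $\tau_{\min}/4\le\widehat\theta_{i2}\le2\tau_{\max}$. Both derivatives are thus bounded in absolute value by $C(1+\xi_i^2+\|w\|^2)$, where $C$ depends only on $\tau_{\min}$ and $\tau_{\max}$. Now $(1+\|w\|^2)/N=O_p(\delta_n^2)$, and
$$
E\max_{i,m}\left(\frac{\xi_i^2}{g_{im}}\right)^2\le\kappa\sum_{i,m}g_{im}^{-2}\le\frac{\kappa(K_1+K_2)}{N}\le2\kappa\delta_n^2.
$$
It follows that $\max_{i,m}g_{im}^{-1}|\partial L/\partial\theta_{im}|=O_p(\delta_n)$. Since $\lambda_m\gg\delta_n$, with probability tending to one every oracle estimator satisfies
$$
|\partial L/\partial\theta_{im}|<\lambda_mg_{im}/4\quad\text{for all }i,m. \tag{S7}
$$

*Step 2: averaging.* Fix such a sample and a separated oracle estimator. By continuity and (A4), there is an open $\|\cdot\|_\infty$-ball $B$ centered at it, throughout which:

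- the precisions are positive and (S7) holds;
- $|\theta_{im}-\theta_{jm}|>a\lambda_m$ whenever $i\not\sim_m j$;
- $\rho_m(|\theta_{im}-\theta_{jm}|)\ge\lambda_m|\theta_{im}-\theta_{jm}|/2$ whenever $i\sim_m j$.

For $(\beta,\Theta)\in B$, define $\bar\theta_{im}=g_{im}^{-1}\sum_{j\sim_m i}\theta_{jm}$. The center of $B$ is constant on groups, so $(\beta,\bar\Theta)\in B$. The between-group penalties are constant on $B$, and the within-group penalties vanish at both $\bar\Theta$ and $\widehat\Theta$. Thus, $J(\bar\Theta)=J(\widehat\Theta)$. The mean value theorem on the convex set $B$ and the triangle inequality give
$$
\begin{aligned}
L(\beta,\Theta)-L(\beta,\bar\Theta)
&\le\sum_{m}\frac{\lambda_m}{4}\sum_i g_{im}|\theta_{im}-\bar\theta_{im}|\\
&\le\sum_m\frac{\lambda_m}{2}\sum_{i<j,\ i\sim_m j}|\theta_{im}-\theta_{jm}|
\le J(\Theta)-J(\bar\Theta).
\end{aligned}
$$
Moreover, $(\beta,\bar\Theta)$ satisfies the oracle constraint, so $L(\beta,\bar\Theta)\le L(\widehat\beta,\widehat\Theta)$. Consequently,
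$$
Q(\beta,\Theta)\ge Q(\beta,\bar\Theta)\ge Q(\widehat\beta,\widehat\Theta),
$$
which proves part 1.

By Theorem 1, the smallest fitted gap is at least $b_n-O_p(\delta_n)$. Under the margin in part 2, every oracle estimator is therefore separated with probability tending to one. $\square$

### S3. Proof of Corollary 1

By (3.1), each cell has probability at least $c/(K_1K_2)$, so each group has probability at least $c/K$. Set $N=cn/(2K)$. For actual proportions, every group has at least $N$ members. For independent labels, Chebyshev's inequality shows that a given group has fewer than $N$ members with probability at most $4K/(cn)$. There are at most $2K$ groups, and $K^2/n\to0$, so all have at least $N$ members with probability tending to one. With this $N$,
$$
\delta_n^2=\frac{2KK_2(p+K_1)}{cn}\le\frac{2\psi_n^2}{cKK_2\log n}.
$$
Thus, (A3) holds and $\psi_n\gg\delta_n$. The bounds in Sections S1 and S2 are uniform over designs and partitions satisfying (A1)–(A3), so they also apply after conditioning on random labels and covariates.

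Part 1 now follows from Theorem 1. In case (i),
$$
b_n-a'\max(\lambda_1,\lambda_2)\ge(a-a')\max(\lambda_1,\lambda_2)\gg\delta_n,
$$
so Theorem 2(2) applies with $a'$. In case (ii), it applies with $a$. $\square$

### S4. Proof of Proposition 1

Let $n$ be a multiple of four. Take $p=1$, $K_1=2$, $K_2=1$, $\tau_1^0=1$, and $\mu^0=(0,b_n)$. Give each mean group $n/2$ members, with covariates $x_i=\pm1$ summing to zero in each group. Then $U^\top U=\operatorname{diag}(n,n/2,n/2)$, Conditions (C1)–(C4) hold, $\lambda_m=1\gg\psi_n$, and $b_n\ge a_*$.

The oracle estimator of $(\beta,\mu)$ is the least squares estimator. Hence, $\widehat b=\widehat\mu_2-\widehat\mu_1$ is normal with mean $b_n$ and variance $4/n$, and
$$
P(\widehat b>a_*)=\Phi(z),\qquad P(0<\widehat b<a_*)\to1-\Phi(z).
$$
On the first event, Theorem 2(1) gives local minimality outside a set of vanishing probability. On the second, vary the common mean $\mu_2$ of the second group. At the oracle estimator, $\partial L/\partial\mu_2=0$, so
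$$
\partial Q/\partial\mu_2=(n/2)^2\rho_1'(\widehat b)>0,
$$
and the oracle estimator is not a local minimizer. $\square$
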